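# How Straight Can a Score Based Generative Model Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghimire et al. (2023) view score-based generation as motion along the Wasserstein gradient flow of relative entropy to a prior. They speed it up by stepping along the tangent and projecting back to the path. We ask how small a good choice of prior can make this projection. For an arbitrary smooth prior, we prove that an arc of the path is a geodesic only when it translates or dilates one isotropic Gaussian factor. These are also the only arcs that an energy-based model can retrace. Outside these cases, a tangent step of size $s$ misses the path by at least a constant times $s^2$ for the standard Gaussian prior, at every positive time. Other priors can do better, but under bounded-derivative assumptions none can beat $s^4$. An explicit example attains $s^4$.

## 1 Introduction

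A score-based model (Ho et al., 2020; Song et al., 2021) connects a data distribution $\rho$ to a prior $\pi$ by a curve of probability measures. Ghimire et al. (2023) identify this curve, for a general prior, with the gradient flow of $\mathrm{KL}(\cdot\|\pi)$ and call it the *gradient-flow-path*. Their Predict-Project sampler rests on the picture that a large step leaves the path tangentially and must be pulled back.

The projection is needed because the path bends. On a geodesic, a tangent step would make no error. Section 3.2 of their paper states that the flow is a geodesic, but this already fails for most Gaussian data. Still, their framework leaves an entire function, the prior, free. Can the prior be adapted to the data so that the path becomes straight? If not, how closely can the path follow its tangent?

Our contributions are as follows.

1. We classify the geodesic arcs of the gradient-flow-path, for all smooth priors and in all dimensions. The same classification determines when score-based generation coincides with Langevin dynamics for a fixed energy (Theorem 1).
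2. For the standard Gaussian prior, we prove that the path has no inflection point at any positive time, unless the data belong to two explicit Gaussian families (Theorem 2).
3. For general priors, we prove a fourth-order lower bound on the projection (Theorem 3). It is sharp in every dimension $d\ge2$ (Proposition 1).

The theorems are proved in the appendix.

## 2 Related Works

The gradient flow structure of the Fokker–Planck equation is due to Jordan et al. (1998); see also Ambrosio et al. (2005). The closest earlier question is whether the flow map of Kim and Milman (2012) is an optimal transport map. Khrulkov et al. (2023) proved this for Gaussian data and the standard prior. Tanana (2021) and Lavenant and Santambrogio (2022) gave counterexamples to general optimality. These examples rule out straightness for particular pairs $(\rho,\pi)$. They do not classify straight paths, since a curved path can also have an optimal flow map. Yao and Zhang (2026) and Biroli and Mézard (2026) discuss diffusion and optimal transport further, and Hurault et al. (2026) expand the discretization error of diffusion samplers. We know of no earlier classification or order barrier that allows an arbitrary prior.

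Gaussian factors also arise in the equality cases of spectral gap and logarithmic Sobolev inequalities (Cheng and Zhou, 2017; Ohta and Takatsu, 2020). Those results assume a positive curvature bound, and we assume none.

We borrow three classical tools. Lemma 2 is an elementary case of the theory of isoparametric functions (Wang, 1987). The use of Hadamard factorization to force a Gaussian goes back to Cramér (1936). The penalization in the proof of Theorem 3 is in the spirit of Omori's (1967) maximum principle.

## 3 Preliminaries

### 3.1 Notations

We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, $W_2$ for the Wasserstein distance and $T_\#\mu$ for a pushforward. Measures and their densities share a symbol. A *geodesic* $(\gamma_r)_{r\in[0,1]}$ is the curve of laws of $(1-r)X+rY$, where $(X,Y)$ is an optimal coupling. The prior is a probability density $\pi=e^{-V}$ with $V$ smooth, and $L=\Delta-\nabla V\cdot\nabla$.

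### 3.2 Wasserstein Gradient Flow

With $h_t=\log(\mu_t/\pi)$, the gradient flow of $\mathrm{KL}(\cdot\|\pi)$ is

$$\partial_t\mu_t=\operatorname{div}(\mu_t\nabla h_t),\qquad\text{equivalently}\qquad \partial_th_t=Lh_t+|\nabla h_t|^2. \tag{1}$$

A noise schedule $\beta_t$ only reparametrizes this curve, so we take $\beta_t=1$.

In Theorems 2 and 3, $\nabla V$ is Lipschitz and $\mu_t$ is the law of the solution of $dx=-\nabla V(x)\,dt+\sqrt2\,dw$ started from $\rho\in\mathcal P_2$. We use the standard facts that $\mu_t\in\mathcal P_2$, that its density is positive and smooth in $(t,x)$ for $t>0$, and that $\mu_t\to\pi$ weakly.

### 3.3 Predict and Project Steps

The deterministic predict step of size $s>0$ maps $x$ to $x+s\nabla h_t(x)$. It is the Euler step of the probability flow ODE, as in Section 6.1 of Ghimire et al. Its *projection distance* is

$$D_t(s)=\inf_{t'\ge0}W_2\big((I+s\nabla h_t)_\#\mu_t,\ \mu_{t'}\big).$$

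Any correction that returns the predicted law to the path moves the samples by at least $D_t(s)$ in root mean square. The infimum lets the correction choose where to land.

We call a pair $(\mu,\pi)$ **elementary** if, after a rigid change of coordinates $x=(z,y)\in\mathbb R^n\times\mathbb R^{d-n}$, we have $\pi=\mathcal N(0,\sigma^2I_n)\otimes\omega$ and one of the following holds:

- *Translation:* $n=1$ and $\mu=\mathcal N(m,\sigma^2)\otimes\omega$.
- *Dilation:* $\mu=\mathcal N(0,vI_n)\otimes\omega$.

The factor $\omega$ is the same in both measures. We allow $n=0$, which means $\mu=\pi$.

## 4 Forward Diffusion as Geodesic

The first theorem puts no convexity or growth condition on $V$.

**Theorem 1.** *Let $(\mu_t)_{t\in J}$ be a nonconstant solution of (1) on a compact interval. Assume that the $\mu_t\in\mathcal P_2$ are positive and smooth in $(t,x)$, and that $\nabla h_t\in L^2(\mu_t)$ for almost every $t$. The following are equivalent.*

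*(a) The arc is a geodesic: $\mu_t=\gamma_{r(t)}$ for a geodesic $\gamma$ and a nondecreasing surjection $r:J\to[0,1]$.*

*(b) The reversed arc is an energy-based flow: there is a smooth positive probability density $\tilde\pi$ such that, for almost every $t$, we have $\nabla\log(\mu_t/\tilde\pi)\in L^2(\mu_t)$ and*

$$-\partial_t\mu_t=\lambda(t)\operatorname{div}\big(\mu_t\nabla\log(\mu_t/\tilde\pi)\big)\quad\text{for some }\lambda(t)>0.$$

*(c) All pairs $(\mu_t,\pi)$ are elementary, of one type and in one coordinate system.*

**Remark 1.1.** If $\mu_t$ has no independent Gaussian coordinate, then no prior makes the flow straight near $\mu_t$, however short the arc. When the flow is straight, the non-Gaussian part $\omega$ is already present in the prior and never moves.

## 5 Projection to Gradient-flow-path

Theorem 1 leaves open that the path could follow a geodesic to very high order at one time. We now bound this order.

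### 5.1 The Standard Gaussian Prior

**Theorem 2.** *Let $\pi=\mathcal N(0,I)$. Suppose that $\rho\in\mathcal P_2$ is neither $\mathcal N(m,I)$ nor $\mathcal N(0,I+\lambda\Pi)$, where $\Pi$ is an orthogonal projection and $\lambda\ge-1$. Then for every compact $J\subset(0,\infty)$ there are $\kappa,s_0>0$ such that*

$$D_t(s)\ge\kappa s^2\qquad\text{for all }t\in J,\ 0<s\le s_0.$$

**Remark 2.1.** Consider $N$ predict steps based at times in $J$, each of size at most $s_0$, with total size $S$. By Cauchy–Schwarz, the projections have total length at least $\kappa S^2/N$, however the steps are placed.

### 5.2 General Priors

Call the flow **regular at $t_0>0$** if $\mu_{t_0}$ has all moments and each derivative of order at least two of $V$ and of $h_{t_0}$ is bounded.

This holds for any Gaussian prior with Gaussian or compactly supported data. It also holds for any prior with all moments and these bounds on $V$, provided $h_0$ and all its derivatives are bounded. In that case one differentiates $e^{h_t(x)}=\mathbb E[e^{h_0(x_t)}\mid x_0=x]$ in $x$.

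**Theorem 3.** *If the flow is regular at $t_0$ and $(\mu_{t_0},\pi)$ is not elementary, then*

$$\liminf_{s\downarrow0}\frac{D_{t_0}(s)}{s^4}>0.$$

The exponent is the best possible.

**Proposition 1.** *For every $d\ge2$ and $t_0>0$, some flow satisfies the hypotheses of Theorem 3 and has $D_{t_0}(s)=O(s^4)$.*

*Proof.* For $d=2$, take

$$\pi=\mathcal N\big(0,\operatorname{diag}(\tfrac14,\tfrac15)\big),\qquad \rho=\mathcal N\Big(0,\operatorname{diag}\big(\tfrac{1+e^{8t_0}}4,\tfrac{1+4e^{10t_0}}5\big)\Big).$$

The path consists of centered diagonal Gaussians. On these, $W_2$ is the Euclidean distance between the vectors $\sigma$ of standard deviations. They evolve by $\dot\sigma_i=1/\sigma_i-a_i\sigma_i$ with $a=(4,5)$, and the predict step gives $\sigma-s\dot\sigma$. Differentiating,

$$\ddot\sigma_i=-(a_i+\sigma_i^{-2})\dot\sigma_i,\qquad \dddot\sigma_i=\big[(a_i+\sigma_i^{-2})^2-2\sigma_i^{-2}(a_i-\sigma_i^{-2})\big]\dot\sigma_i.$$

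At $t_0$ we have $(\sigma_1^{-2},\sigma_2^{-2})=(2,1)$, so $\ddot\sigma=-6\dot\sigma$ and $\dddot\sigma=28\dot\sigma$. Hence

$$\sigma(t_0-r)=\sigma(t_0)-\big(r+3r^2+\tfrac{14}3r^3\big)\dot\sigma(t_0)+O(r^4).$$

Solving $s=r+3r^2+\frac{14}3r^3$ gives $D_{t_0}(s)=O(s^4)$. The pair is not elementary, because $\nabla^2h_{t_0}=\operatorname{diag}(2,4)$ is not a multiple of a projection. For $d>2$, append the same standard Gaussian factor to $\rho$ and $\pi$. ∎

## 6 Insights, Connections, Discussion

### 6.1 Why is the barrier at order four?

Put $h=h_{t_0}$ and $q=|\nabla h|^2/2$. Cancelling the terms of order $s^2$, $s^3$ and $s^4$ imposes three equations on $h$ and $q$, displayed as (4)–(6) below. Proposition 1 solves the first two. Once the third is added, the regression slope of $q$ on $h$ must equal a limiting value of $q/h$ at infinity. This forces equality in Cauchy–Schwarz, and the pair becomes elementary.

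### 6.2 When is a score-based model energy-based?

Ghimire et al. contrast moving away from the prior with moving toward the data. Taking $\tilde\pi=\rho$ in Theorem 1 shows that the two motions can share an arc only in the elementary cases. Replacing the data energy by another fixed energy does not help.

### 6.3 Connection with renormalization

For the standard prior, equation (4) is a rescaling of the renormalization group fixed-point equation in the local potential approximation. That equation has non-quadratic solutions (Felder, 1987). Theorem 2 therefore needs more than the equation, and its proof uses the fact that a noised density extends to an entire function.

### 6.4 What is not covered

The constants depend on the data and the prior. The bounds concern the deterministic tangent step with exact scores. They do not cover stochastic or higher-order predictors, or the final error of a sampler that is allowed to leave the path. We do not know whether Theorem 3 needs regularity, or whether it is sharp for $d=1$.

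## 7 Conclusion

Choosing the prior cannot remove the need for projection, except when generation only shifts or rescales a Gaussian factor. At a given time, a suitable prior can reduce the projection from second to fourth order for some data. Among regular flows, no further improvement is possible.

## A Proof of Theorems

We write $\equiv$ for equality up to a term independent of $x$. The cutoff $\zeta_R(x)=\zeta(x/R)$ comes from a nonnegative $\zeta\in C_c^\infty$ equal to one near the origin.

### A.1 Two Rigidity Lemmas

**Lemma 1.** *Let $\mu$ be a smooth positive probability density. If $g$ is locally Lipschitz, $\nabla g\in L^1(\mu)$ and $\operatorname{div}(\mu\nabla g)=0$ weakly, then $g$ is constant.*

*Proof.* Test against $\zeta_R\arctan g$ and let $R\to\infty$. This gives $\int|\nabla g|^2(1+g^2)^{-1}d\mu=0$. ∎

**Lemma 2.** *Let $g$ be smooth and nonconstant, and let $|\nabla g|^2$ and $Lg$ be affine functions of $g$. Then, after a rigid change of coordinates, $\pi=\mathcal N(0,\sigma^2I_n)\otimes\omega$, and either $g\equiv\alpha z$ with $n=1$, or $g\equiv\alpha|z|^2/2$. In particular, every probability density proportional to $e^{\theta g}\pi$ forms an elementary pair with $\pi$.*

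*Proof.* Write $|\nabla g|^2=2\alpha g+\beta$.

*Case $\alpha=0$.* Rescale so that $|\nabla g|=1$. Then $\nabla^2g\,\nabla g=0$, so gradient curves are straight and $g(x+r\nabla g(x))=g(x)+r$ for all real $r$. Since $g$ is 1-Lipschitz,

$$|g(x')-g(x)-r|\le|x'-x-r\nabla g(x)|.$$

Letting $r\to\pm\infty$ shows that $g$ is affine. In coordinates where $g\equiv z$, the hypothesis on $Lg$ says that $\partial_zV$ is an affine function of $z$ alone. So $V$ is a quadratic in $z$ plus a function of $y$. The quadratic is strictly convex because $\pi$ is integrable, and we center it.

*Case $\alpha\ne0$.* The function $u=g/\alpha+\beta/(2\alpha^2)$ satisfies $|\nabla u|^2=2u$, and hence $\nabla^2u\,\nabla u=\nabla u$. Its gradient curve through $x$ is therefore $x+(e^r-1)\nabla u(x)$, $r\in\mathbb R$, and along it $u=e^{2r}u(x)$. Letting $r\to-\infty$ shows that $x-\nabla u(x)$ lies in $K=\{u=0\}$. Since $\sqrt{2u}$ is 1-Lipschitz, it follows that $\sqrt{2u}=\operatorname{dist}(\cdot,K)$.

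For $x\notin K$, the open ball of radius $e^r|\nabla u(x)|$ around $x+(e^r-1)\nabla u(x)$ thus misses $K$. These balls exhaust an open half-space containing $x$. Hence $K$ is convex.

Suppose that $x_0$ is a relative boundary point of $K$, and let $H=\nabla^2u(x_0)\succeq0$. As $u$ vanishes on segments in $K$, the matrix $H$ annihilates the span of $K-x_0$. That span contains a unit outer normal $e$ at $x_0$. But $u(x_0+re)=r^2/2$ for $r\ge0$, so $e\cdot He=1$, a contradiction. Thus $K$ is an affine subspace $\{z=0\}$, and $g\equiv\alpha|z|^2/2$.

The hypothesis on $Lg$ now reads $z\cdot\nabla_zV=A|z|^2+A'$. Setting $z=0$ gives $A'=0$. Integrating along rays gives $V(z,y)=V(0,y)+A|z|^2/2$, and $A>0$ by integrability. ∎

### A.2 The Tangent Geodesic

Fix $t_0$ and abbreviate

$$\mu=\mu_{t_0},\quad h=h_{t_0},\quad p=\nabla h,\quad B=\nabla^2h,\quad q=\tfrac12|p|^2.$$

Note that $\nabla q=Bp$. Expectations are taken under $\mu$. Put $\operatorname{div}_\mu X=\operatorname{div}(\mu X)/\mu$ and $d_j=\operatorname{div}_\mu(B^jp)$. In particular, $d_0=Lh+2q$.

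Assume that $B$ is bounded below. Then $T_s=I+s\nabla h$ is a diffeomorphism for small $s\ge0$. If $B$ is bounded, small negative $s$ is allowed too. Define

$$\nu_s=(T_s)_\#\mu,\qquad\eta_s=\log(\nu_s/\pi),\qquad\varphi_s\circ T_s=h+sq.$$

These are smooth in $(s,x)$. The chain rule gives

$$\nabla\varphi_s\circ T_s=p,\qquad(\partial_s\varphi_s)\circ T_s=-q,\qquad\partial_s\nu_s=-\operatorname{div}(\nu_s\nabla\varphi_s).$$

For $F\in C_c^\infty$ we have $\frac d{ds}\int F\,d\nu_s=\mathbb E[\nabla(F\circ T_s)\cdot(I+sB)^{-1}p]$. Integrating by parts,

$$(\partial_s\eta_s)\circ T_s=-\operatorname{div}_\mu\big((I+sB)^{-1}p\big).$$

Now suppose that for a smooth scalar function $c$ with $c(0)=1$,

$$\eta_s\equiv c(s)\varphi_s. \tag{2}$$

Differentiating in $s$ and composing with $T_s$ gives

$$\operatorname{div}_\mu\big((I+sB)^{-1}p\big)\equiv Z_s:=(c-sc')\,q-c'h. \tag{3}$$

If (2) holds only up to a smooth $O(s^k)$ remainder, then (3) holds up to $O(s^{k-1})$. With $c_j=c^{(j)}(0)$, the first three Taylor coefficients of (3) are

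$$d_0\equiv q-c_1h, \tag{4}$$

$$d_1\equiv c_2h, \tag{5}$$

$$d_2\equiv-\tfrac12(c_2q+c_3h). \tag{6}$$

**Lemma 3.** *In the setting of Theorems 2 and 3, let $\mu\ne\pi$ and $k\in\{2,4\}$. Assume that $B$ is bounded below, and that the Taylor coefficients in $s$ of $\varphi_s$ and $\eta_s$ of order less than $k$ have gradients in $L^1(\mu)$. If $D_{t_0}(s_n)=o(s_n^k)$ along some sequence $s_n\downarrow0$, then the first $k-1$ of equations (4)–(6) hold for some constants $c_j$.*

*For $k=2$, it suffices that $D_{t_n}(s_n)=o(s_n^2)$ with $t_n\to t_0$, provided the Hessian lower bound is uniform near $t_0$.*

*Proof.* Choose $t_n'$ with $W_2(\nu_{s_n},\mu_{t_n'})=o(s_n^k)$. Every limit point $t_*\in[0,\infty]$ of $(t_n')$ satisfies $\mu_{t_*}=\mu$, where $\mu_\infty=\pi$. So $t_*$ is finite. If $t_*\ne t_0$, the Markov property makes the path return to $\mu$ periodically, which contradicts its convergence to $\pi$. Hence $t_n'\to t_0$.

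By Lemma 1, $\partial_t\mu_t$ does not vanish identically at $t_0$. Pick $F_0\in C_c^\infty$ with $\frac d{dt}\int F_0\,d\mu_t\ne0$ there. Define a smooth $\tau(s)$ by $\tau(0)=t_0$ and $\int F_0\,d\mu_{\tau(s)}=\int F_0\,d\nu_s$. Then $\tau'(0)=-1$. Since $W_2$ controls integrals of Lipschitz functions, $t_n'-\tau(s_n)=o(s_n^k)$.

For every $F\in C_c^\infty$, the smooth function $G_F(s)=\int F\,d(\nu_s-\mu_{\tau(s)})$ is therefore $o(s_n^k)$ along $s_n$. Its Taylor coefficients through order $k$ vanish. Thus $\nu_s-\mu_{\tau(s)}=O(s^{k+1})$, locally with all $x$-derivatives.

For the last assertion of the lemma, make the same construction at each base time $t$ near $t_0$. Then $G_F(t,0)=\partial_sG_F(t,0)=0$, so $G_F(t,s)/s^2$ is jointly continuous. It tends to zero along $(t_n,s_n)$, which gives the same conclusion at $t_0$.

Comparing the continuity equation for $\nu_s$ with (1), we get

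$$\operatorname{div}\big(\nu_s\nabla(\varphi_s+\tau'(s)\eta_s)\big)=O(s^k).$$

Suppose that $\varphi_s+\tau'\eta_s$ had a nonconstant Taylor coefficient of order less than $k$. The first such coefficient $g$ would satisfy $\operatorname{div}(\mu\nabla g)=0$, contradicting Lemma 1. So (2) holds up to $O(s^k)$ with $c=-1/\tau'$. ∎

### A.3 Forward Diffusion as Geodesic

*Proof of Theorem 1.*

**(c) implies (a) and (b).** Substitution in (1) gives $\dot m=-m/\sigma^2$ or $\dot v=2(1-v/\sigma^2)$. So the parameter moves monotonically toward that of $\pi$ without reaching it. Translations and positive dilations of $z$ are gradients of convex functions, and their interpolations stay in the family. This gives (a).

For (b), choose $\tilde\pi$ in the same family, slightly farther from $\pi$ than the start of the arc. Then $h_t\equiv\theta_t\log(\tilde\pi/\pi)$ with $0<\theta_t<1$, and $\lambda=\theta_t/(1-\theta_t)$ works.

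**(b) implies (c).** Let $g=\log(\tilde\pi/\pi)$. Lemma 1 gives $h_t+\lambda(t)(h_t-g)\equiv0$ for almost every $t$. The arc is nonconstant, so $g$ is nonconstant. By continuity, $h_t\equiv\theta_tg$ for all $t$, with $\theta$ smooth and nonconstant. Equation (1) becomes

$$\dot\theta_tg\equiv\theta_tLg+\theta_t^2|\nabla g|^2.$$

Two distinct nonzero values of $\theta_t$ show that $Lg$ and $|\nabla g|^2$ are affine in $g$. Apply Lemma 2.

**(a) implies (c).** There are three steps.

*Step 1: equation (2) holds exactly.* Let $(X,Y)$ be the optimal coupling, and put $X_r=(1-r)X+rY$ for $0<r<1$. Any two points of its support satisfy $(x-x')\cdot(y-y')\ge0$, and so

$$|x_r-x_r'|^2\ge(1-r)^2|x-x'|^2+r^2|y-y'|^2.$$

Hence $Y-X=\xi_r(X_r)$ for a Lipschitz field $\xi_r$. It is defined on all of $\mathbb R^d$ because $\gamma_r$ has a positive density. By Brenier's theorem, an optimal map from a density is the gradient of a convex function. Applied to $(X_r,Y)$, this shows that $\xi_r$ is a gradient.

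Take an open time interval on which $\partial_t\mu_t$ is never identically zero. There $r(t)$ is continuous and strictly increasing, with values in $(0,1)$. Comparing (1) with $\partial_r\gamma_r=-\operatorname{div}(\gamma_r\xi_r)$ and applying Lemma 1 gives

$$\nabla h_t=-r'(t)\,\xi_{r(t)}\quad\text{for almost every such }t.$$

Fix one of these times as $t_0$. Then $r'(t_0)>0$, the Hessian $B$ is bounded, and every measure on the arc equals $(I+s\nabla h)_\#\mu$ for some real $s$.

For a dense set of small $s$, the last display says that $\nabla\eta_s$ is a scalar multiple of $\nabla\varphi_s$. By continuity this holds for all small $s$. The multiple $c(s)$ is smooth, as one sees at a point where $p\ne0$. So (2) and (3) hold on an interval around zero, which we shrink so that $c>0$.

It now suffices to prove that $q$ is affine in $h$. Indeed, (4) then makes $Lh$ affine in $h$, and Lemma 2 describes $\pi$, $h$ and all the measures $(I+s\nabla h)_\#\mu$.

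*Step 2: integrability.* Since $B$ is bounded and $\mu\in\mathcal P_2$, we have $h,q\in L^1(\mu)$. Put $m_s=p\cdot B(I+sB)^{-1}p$. Then $|m_s|\le Cq$ and $\partial_sm_s=-|B(I+sB)^{-1}p|^2$.

Let $\chi$ be smooth, with $\chi$ and $\chi'$ bounded. Test (3) against $\zeta_R$, $\zeta_R\chi(q)$ and $\zeta_R\chi(h+sq)$, and let $R\to\infty$. The first test fixes the additive constant, and the other two give

$$\mathbb E[\chi'(q)m_s]=-\operatorname{Cov}(\chi(q),Z_s), \tag{7}$$

$$2\,\mathbb E[\chi'(h+sq)\,q]=-\operatorname{Cov}(\chi(h+sq),Z_s). \tag{8}$$

If $c$ is affine, then $Z_s$ does not depend on $s$. Differentiating (7) at zero with $\chi=\arctan$ gives $Bp=0$. So $q$ is constant, and we are done.

Otherwise the vectors $(c-sc',c')$ span $\mathbb R^2$, since their Wronskian is $cc''$. Hence $q$ is a linear combination of two of the $Z_s$. Let $\chi_n$ be smooth, bounded, odd, nondecreasing and 1-Lipschitz, and let $\chi_n$ converge to the identity. By (7),

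$$\operatorname{Var}\chi_n(q)\le\operatorname{Cov}(\chi_n(q),q)\le C\,\mathbb Eq.$$

Fatou's lemma gives $q\in L^2(\mu)$. Next choose $s$ with $c'(s)\ne0$, and write $Z_s=cq-c'(h+sq)$. By (8), the variance $A_n$ of $\chi_n(h+sq)$ satisfies

$$|c'|A_n\le2\,\mathbb Eq+c\sqrt{A_n\operatorname{Var}q}.$$

So $A_n$ is bounded, and $h\in L^2(\mu)$ too.

*Step 3: continuation to complex $s$.* We may now take $\chi$ to be the identity. With $M(s)=\mathbb Em_s$ and $Q(s)=\operatorname{Var}(h+sq)$, equations (7) and (8) read

$$M=\tfrac12(c'Q'-cQ''),\qquad2\,\mathbb Eq=c'Q-\tfrac12cQ'.$$

Differentiating the first gives $M'=c''Q'/2$. Differentiating the second gives $M=-c''Q$. Therefore $2QM'+Q'M=0$, so $QM^2$ is constant near zero.

The eigenvalues $b$ of $B$ are real, so $|b/(1+sb)|\le1/\operatorname{Im}s$ in the upper half-plane. Hence $M$ is holomorphic on the union of that half-plane and a disc around zero, and $QM^2$ is constant on this union.

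Suppose that $q$ is not affine in $h$. Then $Q$ is a quadratic polynomial with no real zero, so it has a zero in the upper half-plane. The constant must then be zero, and $M$ vanishes identically. In particular, $0=M'(0)=-\mathbb E|\nabla q|^2$. So $q$ is constant, a contradiction. ∎

### A.4 Projection for the Standard Gaussian Prior

*Proof of Theorem 2.* If the bound fails, there are $t_n\to t_0\in J$ and $s_n\downarrow0$ with $D_{t_n}(s_n)=o(s_n^2)$. The measure $\mu$ is the law of $e^{-t_0}X+\varsigma G$, where $X\sim\rho$, $G$ is an independent standard Gaussian and $\varsigma^2=1-e^{-2t_0}$. Characteristic functions show that if $\mu$ belongs to one of the two excluded families, then so does $\rho$. In particular, $\mu\neq\pi$.

We check the hypotheses of Lemma 3. The matrix $\nabla^2\log\mu+\varsigma^{-2}I$ is a positive multiple of a posterior covariance, which gives the uniform Hessian lower bound. Each $\partial^\alpha\mu/\mu$ is a conditional expectation of a polynomial in $G$, so every derivative of $\log\mu$ has all moments under $\mu$. Since $p=x+\nabla\log\mu$, the Taylor coefficients $h$, $-q$ and $-d_0$ have gradients in $L^1(\mu)$. Lemma 3 gives (4), that is,

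$$Lh+q+c_1h=A\quad\text{for a constant }A. \tag{9}$$

Suppose first that $c_1=0$. Then $u=e^{h/2}\in L^1(\pi)$ satisfies $Lu=Au/2$. The functions $L\zeta_R$, $R\ge1$, are uniformly bounded and tend to zero pointwise. Testing against $\zeta_R$ therefore gives $A=0$. So $d_0=q$ and $\mathbb Eq=\mathbb Ed_0=0$, contradicting $\mu\ne\pi$.

Thus $c_1\ne0$. By the Gaussian convolution formula, $f=\mu/\pi$ extends to an entire function on $\mathbb C^d$ with $|f(z)|\le Ce^{C|z|^2}$. Restrict it to the complexification of any real line. Equation (9) expresses $h$ on the real line as an entire function divided by $f^2$. So $h$ extends meromorphically to the complex line, with $h'=f'/f$.

The derivative of a meromorphic function has no nonzero residue, so $f$ has no zero on this line. By Hadamard's theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. As the line was arbitrary, $h\equiv\frac12x\cdot Bx+b\cdot x$ with $B$ constant.

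Matching coefficients in (9) gives

$$B^2=(2-c_1)B,\qquad Bb=(1-c_1)b.$$

If $b=0$, then $B$ is a multiple of a projection, and $\mu=\mathcal N(0,I+\lambda\Pi)$. If $b\ne0$, then $1-c_1\in\{0,2-c_1\}$, so $c_1=1$ and $B$ is a projection. Integrability of $\mu$ forces $B=0$, and $\mu=\mathcal N(b,I)$. Both cases are excluded. ∎

### A.5 Projection for General Priors

*Proof of Theorem 3.* Suppose that the lower limit is zero. The Taylor coefficients of $\varphi_s$ and $\eta_s$ are polynomials in $h$ and the derivatives of $h$ and $V$. Their gradients grow polynomially, so Lemma 3 gives (4)–(6). As before, it suffices to show that $q$ is affine in $h$, because (4) and Lemma 2 then make $(\mu,\pi)$ elementary. We may assume that $q$ is nonconstant.

*Step 1: averages.* Let $\bar h=h-\mathbb Eh$ and $\bar q=q-\mathbb Eq$. Regularity justifies the integration by parts $\mathbb E[Fd_j]=-\mathbb E[\nabla F\cdot B^jp]$ for $F\in\{1,\bar h,\bar q\}$. Taking $F=1$ fixes the constants in (4)–(6):

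$$d_0=\bar q-c_1\bar h,\qquad d_1=c_2\bar h,\qquad d_2=-\tfrac12(c_2\bar q+c_3\bar h). \tag{10}$$

The other two choices give

$$\mathbb E[\bar qd_0]=\mathbb E[\bar hd_1],\qquad\mathbb E[\bar qd_1]=\mathbb E[\bar hd_2]=-\mathbb E|Bp|^2\ne0.$$

So $c_2\ne0$. In terms of the regression slope $\beta=\mathbb E[\bar h\bar q]/\mathbb E\bar h^2$, these identities say

$$\frac{\mathbb E\bar q^2}{\mathbb E\bar h^2}=c_1\beta+c_2,\qquad c_3=-3c_2\beta. \tag{11}$$

*Step 2: $h$ is unbounded.* Suppose otherwise, and minimize $\pm\bar h+\varepsilon\log(1+|x|^2)$. As $\varepsilon\to0$, the values of $\bar h$ at the minimizers tend to $\inf\bar h<0$ and to $\sup\bar h>0$, respectively. At these points $(1+|x|)|p|\le4\varepsilon$. Regularity gives $|\nabla\log\mu|\le C(1+|x|)$, so there

$$c_2\bar h=d_1=\operatorname{tr}B^2+p\cdot\nabla\Delta h+Bp\cdot\nabla\log\mu\ge-C\varepsilon.$$

Hence both $c_2\inf\bar h$ and $c_2\sup\bar h$ are nonnegative. This is impossible since $c_2\ne0$.

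*Step 3: approximate eigenvectors at infinity.* Choose a sign $\iota$ such that $w=\iota\bar h$ is unbounded above, and set

$$\ell_0=\lim_{R\to\infty}\ \inf_{\{w\ge R\}}\frac qw.$$

This limit is finite. Otherwise, for every $A$ we would have $|\nabla\sqrt w|\ge A$ on some nonempty set $\{w\ge R\}$. Along a unit-speed gradient curve in that set, $\sqrt w$ would grow at rate at least $A$. For large $A$, this contradicts $w\le C(1+|x|^2)$.

On $\{w>0\}$, put $F_n=(q+n)/w$, so that $\inf F_n\le\ell_0$. Choose $0<\varepsilon_n\le1/n$ so small that $F_n+\varepsilon_n\log(1+|x|^2)$ has infimum at most $\ell_0+1/n$. This function blows up at infinity and at the boundary of $\{w>0\}$, so it has a minimizer $x_n$.

We have $w(x_n)\ge n/(\ell_0+1)\to\infty$. Also $q/w\le F_n\le\ell_0+1/n$ at $x_n$. By the definition of $\ell_0$, both $q/w$ and $F_n$ tend to $\ell_0$ along $x_n$. Put $\ell_n=\iota F_n(x_n)$ and $\ell=\iota\ell_0$. Together with the first-order condition at $x_n$, we obtain

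$$\ell_n\to\ell,\qquad\bar q/\bar h\to\ell,\qquad(1+|x_n|)\,|Bp-\ell_np|\le4\varepsilon_nw. \tag{12}$$

*Step 4: conclusion.* The second and third derivatives of $h$ are bounded. So for $j=0,1,2$,

$$d_j=B^jp\cdot\nabla\log\mu+O(1+|p|).$$

At $x_n$ we have $|p|=O(\sqrt w)$. Hence (12) gives

$$d_{j+1}-\ell_nd_j=B^j(Bp-\ell_np)\cdot\nabla\log\mu+O(\sqrt w)=o(w),\qquad j=0,1.$$

Insert (10), divide by $\bar h(x_n)$ and pass to the limit:

$$c_2=\ell(\ell-c_1),\qquad c_3=-3c_2\ell.$$

Since $c_2\ne0$, the second equation and (11) give $\ell=\beta$. The first equation and (11) then give

$$\mathbb E\bar q^2=(c_1\beta+c_2)\,\mathbb E\bar h^2=\beta^2\,\mathbb E\bar h^2.$$

Therefore $\mathbb E(\bar q-\beta\bar h)^2=0$. As $\mu$ is positive everywhere, $q$ is affine in $h$. So $(\mu,\pi)$ is elementary, contrary to the hypothesis. ∎
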